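# A Weighted Average Proof Of Variance Reduction For Sign Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign random projections (SRP) estimate the angle between two vectors from $k$ bits per vector. Kang and Wong showed that when the angles to one extra vector are known, a maximum likelihood estimator has asymptotic variance no larger than that of SRP, and they found the cases of equality. We give a short, self-contained proof. Each cell of their $2\times2$ table yields an unbiased estimate of the angle, and their estimator is a weighted average of these four estimates. This fact replaces the asymptotic theory of maximum likelihood. It also covers coplanar vectors, and it controls the actual variance as well as the limiting distribution. An exact computation shows that the inequality can fail for small $k$.

## 1. Introduction

Goemans and Williamson (1995) analyzed their maximum cut algorithm using the fact that a random hyperplane separates two vectors with probability proportional to their angle. Charikar (2002) turned this into a hashing scheme, in which Hamming distances between short binary codes estimate angles.

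Kang and Wong (2018) later improved these estimates by hashing one extra vector and storing its angle to every data point. Their main result (their Theorem 2.2, with the variance formula of their Theorem 2.1) says that this never increases the asymptotic variance, and lowers it in all but three cases. We prove both the formula and the comparison from first principles.

### 1.1. Sign Random Projections

Let $\mathbf r_1,\dots,\mathbf r_k$ be independent standard Gaussian vectors. The code of a nonzero vector $\mathbf x$ consists of the signs of $\mathbf r_1\cdot\mathbf x,\dots,\mathbf r_k\cdot\mathbf x$.

**Theorem 1.1** (Goemans & Williamson, 1995). *The codes of two vectors at angle $\theta$ differ in a given bit with probability $\theta/\pi$.*

*Proof.* Project the Gaussian vector onto a plane containing the two vectors. Its direction is uniform on the circle, and the signs differ on two arcs of length $\theta$. □

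The SRP estimate $\hat\theta_{\rm orig}$ is $\pi/k$ times the Hamming distance between the codes. This distance is binomial, so

$$\mathrm{Var}[\hat\theta_{\rm orig}]=\frac{\theta(\pi-\theta)}{k}.$$

### 1.2. Existing Proofs Of Variance Reduction

Kang and Wong (2018) differentiate the log likelihood twice, compute the Fisher information, and invoke the asymptotic normality of maximum likelihood estimators (Shao, 2003). They then write the difference of the two variances as a weighted sum of squares.

Kang et al. (2021) develop maximum likelihood and control variate estimators for a wider class of hashing algorithms. Kang et al. (2026) show that the two approaches have the same asymptotic variance in regular exponential families, under conditions on the parametrization. As optimal control variates never increase variance, this gives another route to the inequality.

Both routes rely on general theory to identify the asymptotic variance with the inverse Fisher information. The standard theorem concerns a limiting distribution and requires an interior parameter, which here excludes coplanar vectors.

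## 2. Our Contributions

We derive the variance from a single identity, evaluated once at the estimate and once at the true angle. The only other probabilistic calculation is a binomial fourth moment. The comparison with SRP then follows from $1/a+1/b\ge4/(a+b)$.

The identity itself is classical. It expresses Fisher scoring as reweighted least squares (Charnes et al., 1976; Green, 1984), and Kang et al. (2026) use the corresponding fixed point equation to compute sketching estimates. Weighted least squares for tables with known margins goes back to Deming and Stephan (1940). The principle that estimated weights cost nothing to first order is also old (Neyman, 1949). Our contribution is the observation that here the fixed point is a *convex combination* of four binomial estimates, even on the boundary, and that this gives the whole error analysis.

### 2.1. The Estimator

Fix nonzero vectors $\mathbf x_1,\mathbf x_2,\mathbf e$. Let $\theta$ be the unknown angle between $\mathbf x_1$ and $\mathbf x_2$, and let $\theta_j$ be the known angle between $\mathbf x_j$ and $\mathbf e$. Each projection falls in one of four cells.

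| Cell $i$ | Vector whose sign differs from the other two | $2\pi\,p_i(t)$ | $s_i$ |
|---|---|---|---|
| 1 | $\mathbf x_1$ | $t+\theta_1-\theta_2$ | $+1$ |
| 2 | $\mathbf e$ | $\theta_1+\theta_2-t$ | $-1$ |
| 3 | none | $2\pi-\theta_1-\theta_2-t$ | $-1$ |
| 4 | $\mathbf x_2$ | $t-\theta_1+\theta_2$ | $+1$ |

*Figure 1. The four cells. The affine function $p_i(t)$ has slope $s_i/(2\pi)$, and $\sum_i s_i=0$.*

Cell $i$ has probability $p_i:=p_i(\theta)$. Indeed, these values are the unique solution of $\sum_i p_i=1$ and the three equations given by Theorem 1.1:

$$p_1+p_4=\frac{\theta}{\pi},\qquad p_1+p_2=\frac{\theta_1}{\pi},\qquad p_2+p_4=\frac{\theta_2}{\pi}.$$

Let $n_i$ count the projections in cell $i$, and let $J\subseteq[0,\pi]$ be the closed interval on which every $p_i(t)\ge0$. The estimator $\hat\theta$ of Kang and Wong maximizes the likelihood $\prod_i p_i(t)^{n_i}$ over $t\in J$, with $0^0=1$. (They maximize over $p_3$, which is an affine change of variable.)

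### 2.2. Theoretical Variance Of The Estimator

Put

$$V=\frac{4\pi^2}{\frac1{p_1}+\frac1{p_2}+\frac1{p_3}+\frac1{p_4}},$$

with $V=0$ if some $p_i=0$. The three vectors stay fixed as $k\to\infty$, and implied constants may depend on them.

**Theorem 2.1.** *We have $\mathrm{Var}[\hat\theta]=V/k+O(k^{-3/2})$. Moreover, the bias of $\hat\theta$ is $O(1/k)$, and $\sqrt k(\hat\theta-\theta)$ converges in distribution to $N(0,V)$.*

*Proof.* If $J$ is a single point, then $\hat\theta=\theta$ and $V=0$. Otherwise, on the interior of $J$ define

$$h(t)=\Big(\sum_i\frac1{p_i(t)}\Big)^{-1},\qquad w_i(t)=\frac{h(t)}{p_i(t)}.$$

These rational functions lie between $0$ and $1$, so they have no poles in $J$ and extend to Lipschitz functions on $J$. Throughout $J$ we have $w_i(t)\ge0$, $\sum_i w_i(t)=1$ and $w_i(t)p_i(t)=h(t)$.

Let $T_i$ be the estimate from cell $i$ alone, that is, the real solution of $p_i(T_i)=n_i/k$. Then $T_i-t=2\pi s_i\,(n_i/k-p_i(t))$ for every $t$. Since $\sum_i s_i=0$, the weighted average $A(t)=\sum_i w_i(t)T_i$ satisfies

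$$A(t)-t=\frac{2\pi}{k}\sum_i s_i\,w_i(t)\,n_i. \tag{1}$$

*At $t=\hat\theta$, the right side of (1) is zero.* In the interior of $J$, it is a multiple of the derivative of the log likelihood. At an endpoint, $h(\hat\theta)=0$ and every term vanishes, since $n_i>0$ forces $p_i(\hat\theta)>0$ and hence $w_i(\hat\theta)=0$. Thus $\hat\theta=A(\hat\theta)$ is a convex combination of the $T_i$, and so

$$|\hat\theta-\theta|\le M:=\max_i|T_i-\theta|. \tag{2}$$

*At $t=\theta$, the right side of (1) is a sample mean.* It averages $k$ independent variables, each equal to $2\pi s_iw_i(\theta)$ when its projection falls in cell $i$. Each has mean $2\pi h(\theta)\sum_i s_i=0$ and variance $4\pi^2h(\theta)\sum_i w_i(\theta)=V$. Hence $A(\theta)$ has mean $\theta$ and variance $V/k$.

It remains to compare the two averages. Both sets of weights sum to one, so if $L$ is a common Lipschitz constant of the $w_i$, then (2) gives

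$$|\hat\theta-A(\theta)|=\Big|\sum_i\big(w_i(\hat\theta)-w_i(\theta)\big)(T_i-\theta)\Big|\le4LM^2. \tag{3}$$

Now $n_i-kp_i$ is a sum of $k$ independent centered variables bounded by one. At most $3k^2$ terms in its fourth power have nonzero mean, so $\mathbb E[M^4]=O(k^{-2})$. Therefore $\hat\theta-A(\theta)$ has $L^2$ norm $O(1/k)$. The claims on variance and bias follow by Cauchy–Schwarz, and the limiting distribution follows from the central limit theorem for $A(\theta)$. □

**Theorem 2.2.** *We have $V\le\theta(\pi-\theta)$, with equality exactly when (i) $\theta_1=\theta_2=\pi/2$, (ii) $\theta=0$, or (iii) $\theta=\pi$. In these three cases, $\hat\theta=\hat\theta_{\rm orig}$ almost surely for every $k$. In all other cases, $\mathrm{Var}[\hat\theta]<\mathrm{Var}[\hat\theta_{\rm orig}]$ for all sufficiently large $k$.*

*Proof.* Suppose first that $0<\theta<\pi$. If every $p_i>0$, then

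$$\frac{4\pi^2}{V}=\Big(\frac1{p_1}+\frac1{p_4}\Big)+\Big(\frac1{p_2}+\frac1{p_3}\Big)\ge\frac4{p_1+p_4}+\frac4{p_2+p_3}=\frac{4\pi^2}{\theta(\pi-\theta)}. \tag{4}$$

Equality holds exactly when $p_1=p_4$ and $p_2=p_3$, which is case (i). If some $p_i=0$, then (i) fails and $V=0<\theta(\pi-\theta)$. If instead $\theta=0$ or $\theta=\pi$, then $p_1=p_4=0$ or $p_2=p_3=0$ respectively, and $V=0=\theta(\pi-\theta)$. This proves the first assertion, and Theorem 2.1 then gives the last.

In case (i), the likelihood is proportional to $t^{n_1+n_4}(\pi-t)^{n_2+n_3}$ on $J=[0,\pi]$, so its maximizer is $\pi(n_1+n_4)/k=\hat\theta_{\rm orig}$. In case (ii), almost surely $n_1=n_4=0$, so the likelihood is decreasing and both estimates are $0$. In case (iii), it is likewise increasing and both estimates are $\pi$. □

### 2.3. Analysis Of Our Proof

The first assertion of Theorem 2.2 is the main theorem of Kang and Wong, whose $\mathrm{Var}[\hat\theta]$ denotes the asymptotic variance $V/k$.

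Most of the work in their proof lies in the cited normality theorem. Its usual proof first establishes consistency, then expands the score, and then controls the second derivative uniformly near the true parameter. Obtaining actual variances takes a further uniform integrability argument, and boundary parameters need separate treatment.

Inequalities (2) and (3) replace all of these steps, because they hold for every $k$ and every outcome. Inequality (4) replaces the sum of squares identity. No limit theorem is used for the variance statements: the central limit theorem enters only for the final assertion of Theorem 2.1.

## 3. An Exact Computation When $k$ Is Small

The variance inequality cannot be strengthened to hold for every $k$. The following example shows this, and is not needed for the proofs above.

Take $k=2$, $\theta_1=2\pi/3$, $\theta_2=\pi/3$ and $\theta=5\pi/6$. Such vectors exist in $\mathbb R^3$, since rotating $\mathbf x_2$ about $\mathbf e$ moves $\theta$ through all of $J=[\pi/3,\pi]$. Here $(p_1,p_2,p_3,p_4)=(7,1,1,3)/12$.

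| Cells of the two projections | Probability | Likelihood on $J$ | $\hat\theta$ |
|---|---|---|---|
| both in $\{1,4\}$ | $100/144$ | increasing | $\pi$ |
| one in $4$, one in $\{2,3\}$ | $12/144$ | $\propto(t-\pi/3)(\pi-t)$ | $2\pi/3$ |
| one in $1$, one in $\{2,3\}$ | $28/144$ | $\propto(t+\pi/3)(\pi-t)$ | $\pi/3$ |
| both in $\{2,3\}$ | $4/144$ | decreasing | $\pi/3$ |

*Figure 2. The exact distribution of $\hat\theta$.*

By Figure 2, the variable $3(\pi-\hat\theta)/\pi$ has mean $19/36$ and second moment $35/36$. Hence

$$\mathrm{Var}[\hat\theta]=\frac{899\,\pi^2}{11664}>\frac{810\,\pi^2}{11664}=\mathrm{Var}[\hat\theta_{\rm orig}]>\frac Vk.$$

Both the variance formula and the comparison must therefore be read as large $k$ statements, which is the sense in which Kang and Wong derive them.

## 4. Future Work

Our threshold for $k$ depends on the three angles. It would be useful to know, for a given $k$, exactly which angles give a smaller variance. It would also be interesting to find an equally direct analysis with several extra vectors, where the known margins leave more than one free parameter.

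## 5. Conclusion

The estimator of Kang and Wong is a weighted average of four single-cell estimates. Freezing the weights at the true angle changes it by $O(1/k)$ in $L^2$ and leaves a sample mean of variance $V/k$. The inequality between harmonic and arithmetic means then gives the variance reduction and its equality cases.
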